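# Generalisation Analysis of Geometric Semantic Genetic Programming with Forcing Mutations: Inductive Bias and Exact Learning Power

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric Semantic Genetic Programming (GSGP) reduces fitting a Boolean training set to a OneMax problem, but this says nothing about unseen inputs. We determine what the GSGP hill climber can learn with *forcing mutations*. These force one set of inputs to 0 and another to 1, and are drawn independently of the parent and of the data. Throughout, the training set is fixed and noise-free, fitness is exact, and offspring of equal fitness are accepted.

Our main result is a characterisation. Started from the constant False, the hill climber PAC-learns a class in polynomial time under all distributions, with some forcing mutation designed for that class, *if and only if* the class is polynomial-time learnable by decision lists whose conditions come from a pool chosen before the data are seen. We also give an exact formula for the inductive bias of every forcing mutation once the training set has been fitted. It leads to a simple operator that learns $k$-DNF, for constant $k$, from any initial program, under any distribution and with a sample size of optimal order. In contrast, no forcing mutation learns parities in polynomial time from every initial program.

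## 1. INTRODUCTION

The operators of Geometric Semantic Genetic Programming [15] act on the output vector of a program as standard genetic operators act on a string. For Boolean functions, every training set therefore gives a OneMax landscape in which a few bits count and exponentially many are neutral. Moraglio, Mambrini and Manzoni [16] designed block mutations for this landscape, and proved that two of them fit a uniformly sampled training set of any Boolean function in polynomial time with high probability.

The neutral bits are the predictions on unseen inputs, so the usefulness of the evolved program depends on the part of the output vector that fitness ignores. The authors of [16] called generalisation "a big mystery", and asked what exactly the inductive bias of GSGP is.

The closest answer we know of is due to Corus and Oliveto [5]. They proved that Fixed Block Mutation generalises poorly on conjunctions. They also designed two algorithms based on Varying Block Mutation, one for functions of constant size and one for conjunctions and disjunctions. Both guarantees are for the uniform distribution. Analyses of other forms of GP on Boolean functions have also concentrated on conjunctions, disjunctions and parity [6, 8, 14].

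A general theory exists for Valiant's model of evolvability [19], in which fitness is estimated from fresh samples. Feldman [11] showed that this model is equivalent to learning from correlational statistical queries. His simulation stores the state of a learning algorithm in the genotype, and lets mutation read and update it. With Boolean loss, neither decision lists [11] nor even conjunctions [12] are evolvable under all distributions. Abbe et al. [1] showed that gradient methods can go beyond statistical queries, because precise gradients can be used to extract individual examples.

GSGP has exact fitness values on a fixed sample, but its mutations cannot read a genotype. They have the same distribution in every generation, and selection only asks whether the number of errors has gone up. We prove the following about this process, with ties accepted and noise-free labels.

- **Inductive bias.** Once the training set is fitted, the output on an unseen input converges to a vote among the mutations that cover it and contradict no training example (Theorem 1). For the Multiple Size Block Mutation of [16], this vote is a nearest-neighbour rule.
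- **Learning by neutral drift.** A simple block mutation learns $k$-DNF, for constant $k$, to error $\varepsilon$ under any distribution and from any initial program. It uses $\tau=O(n^k/\varepsilon)$ examples and $O(\tau\log\tau)$ generations (Theorem 2). Drift from a lookup table of the training set cannot learn parities in polynomial time (Theorem 3).
- **Exact learning power.** From the initial program False, the classes learnable in polynomial time with some forcing mutation are exactly those learnable in polynomial time by decision lists over a data-independent pool (Theorem 4).

Theorem 4 is the main result. It implies that plain hill climbing learns every class that any efficient selection scheme could learn with forcing mutations, even a scheme with full access to the data. We owe the general idea of simulating a learner to [11], and that of extracting examples to [1]. The new task is to do both with a mutation that neither reads nor remembers anything. Our construction uses the outputs on the training set as memory, and the acceptance test as a logic gate. It establishes what is possible, and its polynomial bounds are far too large for practical use.

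Section 2 sets out the model. Section 3 analyses generalisation by neutral drift. Section 4 proves the characterisation. Section 5 gives a summary and open problems.

## 2. GSGP AS A LEARNING METHOD

### 2.1 Forcing Mutations

Let $X=\{0,1\}^n$, let $f:X\to\{0,1\}$ be the target, and let $D$ be a distribution on $X$. The training set $S$ consists of $\tau$ independent draws from $D$. A point $z$ is *positive* if $f(z)=1$ and *negative* otherwise. As in [16], fitness is the Hamming distance between output vectors,
$$\mathrm{err}_S(h)=|\{z\in S: h(z)\ne f(z)\}|,$$
so an input that is drawn twice counts once. A program is *optimal* if $\mathrm{err}_S(h)=0$. We identify Boolean functions with subsets of $X$.

DEFINITION 1. ***Forcing mutation:*** *A* patch *is a pair $(M_0,M_1)$ of disjoint subsets of $X$, given by circuits. It maps a parent $h$ to the offspring $(h\wedge\overline{M_0})\vee M_1$, and we say that it* forces $b$ on $M_b$. *A forcing mutation is a probability distribution $\mu$ on patches.*

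In the four block mutations of [16], one of the two sets is an incomplete minterm and the other is empty. A general patch amounts to a semantic crossover [15] between the parent and a function generated along with the mask.

DEFINITION 2. ***GSGP:*** *Start from a program $h_0$. In generation $t$, draw a patch from $\mu$, independently of the data and the past, and apply it to $h_{t-1}$. Let $h_t$ be the offspring if its training error is at most that of $h_{t-1}$, and let $h_t=h_{t-1}$ otherwise.*

The *gain* of a patch is the number of wrong training points it would make correct. Its *loss* is the number of correct training points it would make wrong. It is accepted exactly when its gain is at least its loss.

### 2.2 Learnability

Throughout, $x$ is a further independent draw from $D$, and $Q=S\cup\{x\}$. We call $x$ *new* if $x\notin S$. The *generalisation error* of a random program $h$ is $\Pr[h(x)\ne f(x)]$, taken over all random choices. Markov's inequality turns a bound on it into the usual PAC guarantee [18]. "Polynomial" means polynomial in $n$ and $1/\varepsilon$.

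DEFINITION 3. ***GSGP-learnable class:*** *A class $\mathcal C$ is GSGP-learnable if there is a randomised polynomial-time algorithm with the following property. Given only $n$ and $\varepsilon$, it outputs a sampling circuit for a forcing mutation $\mu$, and polynomially bounded numbers $\tau$ and $T$. For every $f\in\mathcal C$ on $n$ variables and every $D$, GSGP started from False produces a program $h_T$ with generalisation error at most $\varepsilon$.*

Thus the operator may fix random choices at initialisation, as Fixed Block Mutation does. It may depend on the class, but not on $f$, $D$ or $S$.

A *decision list* [17] is a sequence of rules $(B,b)$, with $B\subseteq X$ and $b\in\{0,1\}$, whose last rule has $B=X$. Its value on $z$ is the bit of the first rule with $z\in B$.

DEFINITION 4. ***List-learnable class:*** *A class $\mathcal C$ is list-learnable if there is a randomised polynomial-time algorithm with two stages. Given only $n$ and $\varepsilon$, it first outputs a* pool *of circuits. It then receives labelled examples and outputs a decision list whose conditions belong to the pool or equal $X$. For every $f\in\mathcal C$ and every $D$, this list has generalisation error at most $\varepsilon$.*

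### 2.3 Two Standard Tools

The first tool is multiplicative drift [7], and the second is the leave-one-out argument [13].

LEMMA 1. *Suppose that, for every $z\in S$, with probability at least $\alpha$ the drawn patch forces $f(z)$ on $z$ and forces no wrong value on $S$. Then $h_t$ is optimal with probability at least $1-\tau e^{-\alpha t}$.*

PROOF. Such patches have no loss and are accepted, and no accepted patch increases the error. The expected error therefore shrinks by a factor of at most $1-\alpha$ per generation. Apply Markov's inequality. □

LEMMA 2. *Let $E\subseteq Q$ be determined by the set $Q$ and by randomness independent of the $\tau+1$ draws. Then $\Pr[x\text{ is new and }x\in E]\le \mathbb E|E|/(\tau+1)$.*

PROOF. At most $|E|$ of the draws lie in $E$ and differ from all the other draws. By symmetry, each draw has this property with the same probability. □

## 3. GENERALISATION BY NEUTRAL DRIFT

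A runtime analysis stops at the first optimal program. GSGP, however, goes on accepting neutral mutations, and these keep changing its predictions.

### 3.1 The Inductive Bias

Call a patch *consistent* if it forces no wrong value on $S$. For $z\in X$, define
$$A_b(z)=\Pr_\mu[\text{the patch is consistent and forces } b \text{ on } z],\qquad A(z)=A_0(z)+A_1(z).$$

THEOREM 1. *Fix $S$ and $\mu$, and suppose that $h_0$ is optimal. If $A(z)=0$, the output on $z$ never changes. Otherwise,*
$$\Pr[h_t(z)=b]=\frac{A_b(z)}{A(z)}+(1-A(z))^t\left(\mathbf 1[h_0(z)=b]-\frac{A_b(z)}{A(z)}\right).$$

PROOF. At an optimal program no patch has any gain, so exactly the consistent patches are accepted. Hence $p_t=\Pr[h_t(z)=b]$ satisfies $p_{t+1}=A_b(z)+(1-A(z))p_t$. The formula solves this recurrence. □

In particular, if $A_y(z)>0$, then $t$ generations after any time at which the program is optimal,
$$\Pr[h(z)\ne y]\le \frac{A_{1-y}(z)}{A_y(z)}+e^{-tA_y(z)}.\tag{1}$$

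### 3.2 Multiple Size Block Mutation

The operator MSBM of [16] chooses $v$ uniformly from $\{0,\dots,n\}$, and forces a random bit on a uniformly random minterm of $v$ variables.

For an ordering $\pi$ of the variables, let $\ell_\pi(z,z')$ be the length of the longest common prefix of $z$ and $z'$ in that ordering. Then $d_\pi=2^{-\ell_\pi}-2^{-n}$ is a metric. Let $\Delta_b(z)$ be the $d_\pi$-distance from $z$ to the nearest training point with label $b$, averaged over all $\pi$.

COROLLARY 1. *If $S$ contains both labels, then GSGP with MSBM satisfies, for every initial program and every $z\notin S$,*
$$\lim_{t\to\infty}\Pr[h_t(z)=1]=\frac{\Delta_0(z)}{\Delta_0(z)+\Delta_1(z)}.$$

PROOF. Complete minterms have positive probability, so an optimum is reached almost surely. Take the variables of the minterm to be the first $v$ in a random ordering $\pi$. The minterm contains $z$ with probability $2^{-v}$. Forcing $b$ on it is then consistent exactly when $v>\ell$, where $\ell$ is the largest value of $\ell_\pi(z,z')$ over training points $z'$ with label $1-b$. Since $\sum_{v=\ell+1}^n2^{-v}=2^{-\ell}-2^{-n}$, we get $A_b(z)=\Delta_{1-b}(z)/(2n+2)$. Apply Theorem 1. □

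This bias already gives a distribution-free guarantee for the unmodified operator.

COROLLARY 2. *Let $f$ have a decision tree of depth $k\le n$, and let $1/\alpha=2^{k+1}(n+1)\binom nk$. For every $D$ and every initial program, the generalisation error of GSGP with MSBM after at least $2t$ generations is at most $1/(\alpha\tau)+(\tau+1)e^{-\alpha t}$.*

PROOF. Every input lies in a minterm of $k$ variables on which $f$ is constant. The patch forcing that constant on it has probability $\alpha$. So Lemma 1 applies, and $A_{f(x)}(x)\ge\alpha$.

Suppose a fixed patch forces wrong values on a set of $D$-measure $\eta$. The probability that it is consistent and wrong on $x$ is $\eta(1-\eta)^\tau\le1/\tau$. Hence $\mathbb E\,A_{1-f(x)}(x)\le1/\tau$, and (1) gives the bound. □

### 3.3 Term and Parity Block Mutation

A DNF with short terms is harder, because its negative inputs need not lie in any large subcube of negatives. Theorem 6 of [16] asserts that MSBM obtains such formulas in expected polynomial time, but this cannot hold from every initial program. Let $f$ be the disjunction of all variables, let $S$ consist of the zero vector and the $n$ unit vectors, and start from True. No training output changes until a minterm with at least $n-1$ variables, all negated, is drawn. This takes exponential expected time.

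The remedy is to draw the blocks that force 0 from a different family. We use random affine subspaces, which isolate points as in Valiant and Vazirani [20].

DEFINITION 5. ***Term and Parity Block Mutation (TPBM):*** *Let $N$ be the number of terms with at most $k$ literals, where $k\ge1$, and let $v=\lceil\log_2 2\tau\rceil$. With probability $1/2$, force 1 on a uniformly random such term. Otherwise, force 0 on $\{z:\Gamma z=\gamma\}$, where $\Gamma\in\mathbb F_2^{v\times n}$ and $\gamma\in\mathbb F_2^v$ are uniformly random.*

THEOREM 2. *Let $f$ be a $k$-DNF and let $\tau\ge N$. For every $D$, every initial program (which may depend on $S$) and every $t\ge50\,\tau\ln\tau$, GSGP with TPBM produces a program $h_t$ with generalisation error at most $3N/\tau$.*

PROOF. Put $p=2^{-v}$, so that $1/(4\tau)<p\le1/(2\tau)$. A parity block contains a given point with probability $p$, and two given points with probability $p^2$. So, for any $z$, TPBM forces 0 on $z$ and on no other training point with probability at least $p(1-\tau p)/2\ge1/(16\tau)$. Every positive $z$ lies in a term of $f$, and this term is drawn with probability $1/(2N)\ge1/(16\tau)$.

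By Lemma 1, the program is optimal after $\lceil32\tau\ln\tau\rceil$ generations, except with probability $1/\tau$. It is then correct on $x$ unless $x$ is new. At least $16\tau\ln\tau$ generations remain, and $A_{f(x)}(x)\ge1/(16\tau)$. The second term of (1) is therefore at most $1/\tau$.

If $x$ is positive, the first term of (1) is at most $(p/2)\cdot2N\le N/(2\tau)$. If $x$ is new and negative, the first term is zero unless $x$ is the only negative point of $Q$ in some term. At most $N$ points of $Q$ have that property, so Lemma 2 bounds the probability of this case by $N/\tau$. The total is at most $(2+3N/2)/\tau\le3N/\tau$. □

For constant $k$, a sample of size $O(n^k/\varepsilon)$ therefore suffices. Since $k$-DNF shatters the $\binom nk$ inputs of weight $k$, every learner needs $\Omega(n^k/\varepsilon)$ examples for small $\varepsilon$ [10].

In effect, neutral drift performs Valiant's elimination algorithm [18]. Parity blocks slowly erase the outputs, while the terms that no negative example contradicts are quickly written back. This works even when the initial program is a lookup table of the training set.

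### 3.4 A Limit of Neutral Drift

THEOREM 3. *There is a constant $c>0$ such that the following holds for large $n$. Let $\mu$ be any forcing mutation, possibly chosen at random, and let $\tau,T\le2^{n^c}$. Let $D$ be uniform, and let $h_0$ equal 1 exactly on the positive training points. Then, for some parity function $f$, the generalisation error of $h_T$ is at least $0.48$.*

PROOF. We use Braverman's theorem [3]. For every depth $d$ there is a constant $C_d$ such that, for AND/OR/NOT circuits of depth $d$, size $R$ and unbounded fan-in, replacing uniform input bits by $(\log 100R)^{C_d}$-wise independent uniform bits changes the acceptance probability by at most $0.01$.

Let $k=\lfloor n/(2\log_2(\tau+2))\rfloor$. By a union bound, any $k$ or fewer of the $\tau+1$ draws are linearly independent, except with probability $(\tau+2)^k2^{-n}\le2^{-n/2}$. Fix such draws and the $T$ patches, and let $f$ be the parity of a uniformly random set of variables. The $\tau+1$ labels are then $k$-wise independent and uniform, and $h_0(x)=0$.

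As $h_0$ is optimal, a patch is accepted exactly when it is consistent. This condition is a conjunction of literals in the training labels. Moreover, $h_T(x)=1$ exactly when some accepted patch forces 1 on $x$ and no later accepted patch forces 0 on it. So the event $h_T(x)\ne f(x)$ is computed from the labels by a circuit of constant depth and size polynomial in $T+\tau$.

For fully independent labels this circuit accepts with probability $1/2$. If $c$ is small enough, Braverman's theorem gives probability at least $0.49$ for the labels of $f$. Average over the draws and the patches, and take the worst $f$. □

## 4. THE LEARNING POWER OF FORCING MUTATIONS

At an optimum, the acceptance of one patch has no influence on the acceptance of later ones. Before the optimum it does, and this is enough to carry out any efficient computation.

THEOREM 4. *A class is GSGP-learnable if and only if it is list-learnable.*

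*More precisely, let a two-stage learner as in Definition 4 run in time $\mathcal T$ at accuracy $\varepsilon/40$, where $\mathcal T$ need not be polynomial. Then a random forcing mutation can be constructed in time $\mathrm{poly}(\mathcal T,n,1/\varepsilon)$, together with $\tau,T\le\mathrm{poly}(\mathcal T,n,1/\varepsilon)$, such that GSGP started from False satisfies*
$$\Pr[\mathrm{err}_S(h_t)>0\ \text{ or }\ h_t(x)\ne f(x)]\le\varepsilon$$
*for every target in the class, every $D$ and every $t\ge T$.*

One direction is short. Given a GSGP learner, draw its $T$ patches in advance, and let the pool consist of their $2T$ sets. On receiving the examples, run GSGP. The accepted patches in reverse order, followed by the rule $(X,0)$, form a decision list for $h_T$.

The same argument covers any population started from constant programs and varied only by forcing mutations, under any polynomial-time selection scheme. By the other direction, none of these learns a class that the hill climber cannot.

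COROLLARY 3. *With suitable forcing mutations, GSGP started from False learns the following classes under all distributions, in the stated time multiplied by $\mathrm{poly}(1/\varepsilon)$:*

1. *decision lists whose conditions are terms of at most $k$ literals, in time $n^{O(k)}$;*
2. *decision trees of polynomial size, in time $n^{O(\log n)}$;*
3. *DNF formulas of polynomial size, in time $2^{O(\sqrt n\log^2n)}$.*

PROOF. Rivest's algorithm [17] learns the first class in time $n^{O(k)}\mathrm{poly}(1/\varepsilon)$, and its pool consists of all terms of at most $k$ literals. The second class is contained in the first with $k=O(\log n)$ [2, 9], and the third with $k=O(\sqrt n\log n)$ [4]. □

The rest of this section proves the other direction of Theorem 4.

### 4.1 Construction of the Operator

Call a point *lit* if the current program outputs 1 on it, and *dark* otherwise. Initially every point is dark.

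We will arrange that, after an initial phase, no patch gains more than 1. Two correct points that a patch would spoil are then enough to veto it. Consider a patch that lights one positive point in a region $G$ and forces 0 on regions $G'$ and $G''$. It is accepted if $G'$ and $G''$ are dark, and rejected if either contains two lit positives. This is a NOR gate.

Gates must also wait for their inputs. Each gate is therefore vetoed at first by dark negatives in a *clock*. These negatives are made wrong one at a time, in a fixed order, and each such loss is paid for by correcting a positive in a *battery*. The resulting circuit reads some examples, runs the list learner on them, and controls which rules are written on the rest of the input space.

#### 4.1.1 The list learner

Let $\delta$ be the largest power of $1/2$ with $\delta\le\varepsilon/20$. At accuracy $\varepsilon/40$, the list learner has generalisation error at most $\delta$. We may assume that its number of examples $m\ge2$ is a power of two.

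Draw all its random bits and compute its pool, of size $P$. After repeated conditions are deleted, any output list has at most $P+1$ rules. It is therefore a subsequence of a fixed *master list* $(B_1,b_1),\dots,(B_J,b_J)$, made of $P+1$ copies of the sequence of all $2(P+1)$ possible rules. The master list includes $(X,0)$ and $(X,1)$. The second stage of the learner is now a deterministic computation that decides which rules are *used*.

#### 4.1.2 Cells, zones and slots

Let $\tau$ be a power of two, specified below. Draw a hash function $H$ from $X$ to $\tau^2/\delta$ values that is independent and uniform on any $\tau+1$ distinct inputs. A truncated random polynomial of degree at most $\tau$ over a large enough binary field will do [21].

A *cell* is the preimage of one hash value. A *zone of size $d$* is a union of $d\tau/\delta$ consecutive cells, so a given input falls into it with probability $d/\tau$. Such a zone can be cut into $d^2/\delta$ *slots*, each made of $\tau/d$ consecutive cells.

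We partition $X$ as in Table 1. Only $W$ and the clock $C_1\cup\dots\cup C_s$ are cut into slots. The former has $w^2/\delta$ slots, and the latter has $L=(sa)^2/\delta$. The number $s$ is defined in Section 4.1.3 and does not depend on $\tau$. We let $\tau$ be the least power of two with
$$\tau\ge(2w+2sa+u)/\delta.$$
All the sizes are powers of two, so the required divisions are exact.

**Table 1: The zones, in increasing order of hash value.**

| Zone | Size | Purpose |
|---|---|---|
| $W$ | $w=4m/\delta^2$ | supplies examples to the list learner |
| $Y$ | $w$ | detects that a label is rare |
| $G_1,\dots,G_s$ | $a=4sw/\delta^2$ each | store the values of the gates |
| $C_1,\dots,C_s$ | $a$ each | clock |
| $U$ | $u=4wL^2/\delta^2$ | battery |
| $O$ | the remainder | receives the output list |

#### 4.1.3 The circuit

The circuit has gates $1,\dots,s$ in topological order. Each gate has a *value*, determined by the training points in $W$. It also has a *test*, which is a patch defined without reference to the data.

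**Reading gates** come first. There is one for each ordered pair of distinct slots $p,q$ of $W$, each pair of bits $b,b'$, and each $i\in\{0,\dots,n\}$. We use the convention $z_0=1$. The value is 0 if both of the following hold, and 1 otherwise:

- $p$ contains a training point $z$ with label $b$ and $z_i=1$;
- $q$ contains a training point with label $b'$.

The test forces $1-b$ on $\{z\in p:z_i=1\}$ and $1-b'$ on $q$. The second slot is needed because one example alone cannot veto a patch of gain 1.

**NOR gates** follow. Each has at most two inputs, and its test forces 0 on the zones $G_r$ of its input gates $r$.

Suppose that $W$ contains at least $m$ training points, all in different slots. Then $p$ contains a training point with label $b$ and $z_i=1$ exactly when the reading gate $(p,q,b,b',i)$ has value 0 for some $q$ and $b'$. So a NOR circuit of polynomial size can recover the first $m$ labelled points of $W$ and run the list learner on them. Its outputs are gates $\mathrm{skip}_1,\dots,\mathrm{skip}_J$, where $\mathrm{skip}_j$ has value 0 exactly when rule $j$ is used.

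**Stop gates** come last, in the order $\mathrm{stop}_J,\dots,\mathrm{stop}_1$. They are NOR gates without inputs, so their value is 1 and their test is empty.

By inserting dummy gates before the stop gates, we make $s$ a power of two that does not depend on the learner's random bits.

#### 4.1.4 The patches

**Table 2: The patches. There is one for each choice of the parameters, and $c$ always denotes a cell.**

| Level | Name | Action |
|---|---|---|
| 1 | fit | force a bit on one cell of $W\cup Y$, or force 1 on one cell of the clock |
| 1 | default$(b,c)$, $c\subseteq O$ | force $b$ on $Y\cup c$ |
| 2 | write$(j,c)$, $c\subseteq O$ | force $b_j$ on $B_j\cap c$, and force 0 on the gate zones of $\mathrm{skip}_j$ and $\mathrm{stop}_j$ |
| 3 | gate$(r,c)$, $c\subseteq G_r$ | force 1 on $c\cup C_r$, and apply the test of gate $r$ |
| 4 | tick$(i,c)$, $1\le i\le L$, $c\subseteq U$ | force 1 on $c$ and on the first $i$ slots of the clock |
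| 5 | clean | force a bit on one cell outside $O$ |

DEFINITION 6. ***Clocked Block Mutation (CBM):*** *Let $K$ be the least power of two that is at least the number of entries described by Table 2, and let $\rho=\delta/(2\tau K)$. CBM draws each entry of level $\ell$ with probability $\rho^{\ell-1}/K$. With the remaining probability it leaves the parent unchanged.*

All the parameters, the sizes of the patches and the time needed to construct CBM are polynomial in $\mathcal T$, $n$ and $1/\varepsilon$. Nothing in the construction depends on the data.

### 4.2 Analysis of a Run

In this subsection we fix $S$, $x$, $H$ and the learner's random bits. Probabilities refer to the draws of patches.

Call a patch *productive* at a given moment if it would be accepted and would either lower the error or correct a training point that has never been correct. Call a run *orderly* if no patch is ever drawn while a patch of smaller level is productive.

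LEMMA 3. *The run is orderly with probability at least $1-\delta$.*

PROOF. Consider a generation in which the smallest level of a productive patch is $\ell$. A patch of larger level is drawn with probability at most $\rho^\ell$. A productive patch is drawn with probability at least $\rho^{\ell-1}/K$. Summing over all generations, the expected number of violations is at most $K\rho$ times the expected number of productive draws. A run has at most $2\tau$ productive draws, and $2\tau K\rho=\delta$. □

Let $t_3$ be the first generation in which a patch of level at least 3 is drawn, and let $t_5$ be the first in which a patch of level 5 is drawn. Both are finite almost surely.

LEMMA 4. *Suppose that no cell contains two training points. From the start of generation $t_3$, and for as long as the run is orderly, the following training points are correct:*

1. *all those in $Y\cup O$;*
2. *the positives in the clock;*
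3. *the negatives in the gate zones and in the battery.*

*During this time, default and write patches have gain 0. A gate or tick patch, when drawn, has gain 1 if its cell $c$ holds a dark positive training point, and gain 0 otherwise.*

PROOF. Patches of levels 1 and 2 never force 1 in a gate zone or in the battery. These zones are thus entirely dark until $t_3$, which gives (3). Until then, a wrong point in $O$ is corrected without loss by a write patch for the rule $(X,0)$ or $(X,1)$. Any other point violating (1) or (2) is corrected without loss by a fit patch. By orderliness, there are no such points at the start of generation $t_3$. For the same reason,

> (∗) all training points in $W$ are correct whenever a patch of level at least 2 is drawn.

The statements on gains follow from (1)–(3), (∗) and Table 2. It remains to check that (1)–(3) are preserved.

A patch acting on a single cell, or having gain 0, is accepted only if it has no loss. This covers fit, clean, default and write patches. Gate and tick patches do not touch $Y\cup O$, and they force only 1 in the clock. Within the gate zones and the battery, they force 1 only on $c$. If $c$ holds a negative training point, the patch has gain 0 and positive loss, so it is rejected. □

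LEMMA 5. *Suppose that no cell contains two training points, and let $T_1=\tau K/(\delta\rho^4)$. The probability that the run is orderly and $h_{T_1}$ is not optimal is at most $\delta$.*

PROOF. A wrong point outside $O$ is corrected without loss by a clean patch. While the run is orderly, wrong points in $O$ exist only before $t_3$, when a write patch corrects them without loss. So each generation lowers the error with probability at least $\rho^4/K$, until the program is optimal or the run ceases to be orderly. The expected time until one of these happens is at most $\tau K/\rho^4$. Apply Markov's inequality. □

We say that the zones are *well stocked* if all of the following hold:

- $x\in O$, so that all points of $Q$ outside $O$ are training points;
- no cell and no slot contains two points of $Q$;
- $W$ contains at least $m$ training points, and $Y$ contains training points with both labels;
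- each $G_r$ contains at least two positive training points, and each $C_r$ at least two negative ones;
- $U$ contains at least $L^2/\delta$ positive training points.

LEMMA 6. *Suppose that the zones are well stocked and $x$ is new. Let $\Lambda$ be the list that the learner produces from the first $m$ training points of $W$. The probability that the run is orderly and visits an optimal program $h$ with $h(x)\ne\Lambda(x)$ is at most $2\delta$.*

PROOF. We consider an orderly run and exclude two events, each of probability at most $\delta$. Positives and negatives are training points throughout.

*Step 1: the clock runs to its end.* Call a part of the clock *clear* if all its negatives are lit. Before $t_5$, no patch forces 0 in the clock or in the battery, so clear slots stay clear.

Call a drawn tick *live* if its cell holds a dark positive. Before $t_5$, positives in the battery are lit only by live ticks, one at a time. If one of them, in cell $c$, is still dark, then tick$(1,c)$ has gain at least 1 and loss at most 1, and is productive. By orderliness, at least $L^2/\delta$ live ticks are drawn before $t_5$.

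Whether tick$(i,c)$ is live does not depend on $i$. The indices $i$ of successive live ticks are therefore independent and uniform on $\{1,\dots,L\}$. If this sequence is finite, extend it by fresh uniform indices. The expected number of terms until $1,2,\dots,L$ has appeared as a subsequence is $L^2$. We exclude the event that more than $L^2/\delta$ terms are needed.

If the first $i-1$ slots are clear, a live tick with index $i$ has loss at most 1. It is accepted and leaves slot $i$ clear. By induction, the whole clock is clear before $t_5$.

*Step 2: the gates are released in order.* Let $\sigma_r$ be the generation in which a negative of $C_r$ is first lit. Until then, every patch gate$(r,c)$ has loss at least 2 and is rejected, by Lemma 4. A fit patch cannot light a negative, so generation $\sigma_r$ is a tick. This tick covers $C_1,\dots,C_{r-1}$ and has loss at most 1. These zones must therefore already be clear at the start of generation $\sigma_r$. In particular,
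$$t_3\le\sigma_1<\dots<\sigma_s<t_5.$$

*Step 3: the gates take their values.* Call a gate zone *full* if all its positives are lit. A full zone stays full for ever. Indeed, a clean patch cannot darken a positive, and any other patch that forces 0 there does so on the whole zone, with loss at least 2.

Call gate $r$ *settled* if its value is 1 and $G_r$ is full, or if its value is 0 and all training points of $G_r$ are dark. We claim that gates $1,\dots,r-1$ are settled from the start of generation $\sigma_r$ to the start of generation $t_5$. This is trivial for $r=1$. Assume it for some $r<s$, and consider gate $r$. Before $t_5$, only the patches gate$(r,c)$ can light a point of $G_r$, and they are rejected before $\sigma_r$.

Suppose that the value is 0. Between $\sigma_r$ and $t_5$, the test has loss at least 2 whenever one of these patches is drawn. For a reading gate this follows from (∗). For a NOR gate it holds because the zone of some input is full. So $G_r$ stays dark until $t_5$.

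Suppose that the value is 1. At the start of generation $\sigma_{r+1}$, the zone $C_r$ is clear. The test has loss 0 for a NOR gate, since its inputs are settled with value 0. It has loss at most 1 for a reading gate, since each slot holds at most one training point. So if a cell $c$ of $G_r$ held a dark positive, gate$(r,c)$ would be accepted.

That positive would also never have been correct. Before $\sigma_{r+1}$, nothing can darken a positive of $G_r$, because write patches have gain 0 and the patches of later gates are still rejected. So gate$(r,c)$ would be productive while a tick is drawn, contradicting orderliness. Hence $G_r$ is full, which proves the claim.

*Step 4: the list is written.* Let $c$ be the cell of $x$. It contains no training point. Let $j$ be the first used rule with $x\in B_j$, so that $\Lambda(x)=b_j$. Let $r$ be the number of the gate $\mathrm{stop}_j$.

Just after generation $\sigma_r$, the training points in the gate zones of $\mathrm{skip}_j$ and $\mathrm{stop}_j$ are all dark. They stay dark until the next draw of level at least 3. We exclude the event that such a draw comes before the next draw of write$(j,c)$. Its probability is at most $\rho^2/(\rho/K)=K\rho\le\delta$. Then write$(j,c)$ changes no training output, is accepted, and sets the output on $x$ to $b_j$. No optimum has been reached yet, since the positives in the zone of $\mathrm{stop}_j$ are dark.

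No patch changes this output afterwards. Default patches are rejected, because they have gain 0 and $Y$ contains correct points with both labels. The only other candidates are the patches write$(i,c)$ with $i\ne j$ and $x\in B_i$.

- If $i>j$, then $\mathrm{stop}_i$ precedes gate $r$, so its zone is full.
- If $i<j$, then rule $i$ is not used, so the zone of $\mathrm{skip}_i$ is full.

In both cases the patch has gain 0 and positive loss for ever. □

### 4.3 The Generalisation Error

It remains to relate $\Lambda$ to $D$, and to deal with samples that cannot stock the zones. The latter occur, for instance, when $D$ has small support or when one label is very rare.

PROOF OF THEOREM 4. Use CBM, let $T=T_1+K/\delta$, and fix $t\ge T$. We exclude a sequence of events whose probabilities sum to at most $20\delta\le\varepsilon$. Given the $\tau+1$ draws, the hash values of the points of $Q$ are independent and uniform. We repeatedly use Chebyshev's inequality in this form: a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $4/\lambda$.

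*(a) Reaching an optimum (cost $6\delta$).* There are at most $\tau^2$ pairs of points in $Q$. A given pair shares a cell with probability $\delta/\tau^2$. It shares a slot of a zone of size $d$ with probability $(d^2/\delta)(\delta/(d\tau))^2=\delta/\tau^2$. Excluding collisions in cells, in slots of $W$ and in slots of the clock thus costs $3\delta$. Excluding $x\notin O$ costs $\delta$, by the choice of $\tau$.

By Lemmas 3 and 5, at a further cost of $2\delta$ the run is orderly and $h_{T_1}$ is optimal. If $x\in S$, we are done. From now on $x$ is new.

*(b) The list is accurate (cost $2\delta$).* Whenever $|Q|\ge m$, let $\Lambda$ be the output of the list learner on the $m$ points of $Q$ with the smallest hash values, taken in increasing order with ties broken at random. When the zones are well stocked, this is the list in Lemma 6.

Given $Q$, these points form a uniform sample without replacement, independent of the learner's random bits. Its total variation distance from a sample with replacement is at most $m^2/|Q|$. Apply the learner's guarantee to the uniform distribution on $Q$. The expected number of points of $Q$ on which $\Lambda$ is wrong is then at most $\delta|Q|+m^2$. By Lemma 2, the probability that $x$ is new, $\Lambda$ is defined and $\Lambda(x)\ne f(x)$ is at most $\delta+m^2/(\tau+1)\le2\delta$. We exclude this event.

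*(c) The label of $x$ is common (cost $4\delta$).* Let $n_b$ be the number of points of $Q$ with label $b$, and let $y=f(x)$. At most $2\delta\tau$ points of $Q$ have a label $b$ with $n_b<\delta\tau$. By Lemma 2, we may assume $n_y\ge\delta\tau$ at a cost of $2\delta$.

The expected number of points with label $y$ in each of $W$ and $Y$ is then at least $\delta w=4m/\delta$. At a further cost of $2\delta$, each of these two zones contains at least $m$ of them.

*(d) The case in which $Y$ has no training point with label $1-y$ (cost $2\delta$).* Let $c$ be the cell of $x$. The patch default$(y,c)$ is consistent, and default$(1-y,c)$ is not. All other patches that force a value on $x$ have level 2. Hence $A_y(x)\ge1/K$ and $A_{1-y}(x)\le\rho$. Applying (1) from generation $T_1$, the probability that $h_t(x)\ne y$ is at most $K\rho+e^{-1/\delta}\le2\delta$.

*(e) The case in which $Y$ has both labels (cost $6\delta$).* If $n_{1-y}<\delta\tau/w$, then $Y$ contains a point of $Q$ with label $1-y$ with probability at most $\delta$. We exclude this event, and may now assume $n_0,n_1\ge\delta\tau/w$.

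For any such $Q$, the expected number of positives in each $G_r$, and of negatives in each $C_r$, is at least $\delta a/w=4s/\delta$. The expected number of positives in $U$ is at least $\delta u/w=4L^2/\delta$. By Chebyshev's inequality and a union bound, the zones are well stocked at a further cost of $3\delta$. Lemma 6 now gives $h_t(x)=\Lambda(x)$ at a cost of $2\delta$, and $\Lambda(x)=f(x)$ by (b).

The costs sum to $(6+2+4+2+6)\delta=20\delta$. Outside the excluded events, $h_t$ is optimal and $h_t(x)=f(x)$. □

## 5. SUMMARY AND FUTURE WORK

We have analysed generalisation in the GSGP hill climber with forcing mutations, on a fixed noise-free training set and with ties accepted. Once the training set is fitted, its inductive bias is a vote among the consistent patches. This vote makes MSBM a nearest-neighbour method, and it lets TPBM learn $k$-DNF under every distribution.

Before the training set is fitted, the process can do much more. From the initial program False, a suitable fixed mutation simulates any efficient learner that outputs a decision list over a data-independent pool. Every evolved program is such a list, so this is the exact learning power of forcing mutations. Up to polynomial factors, the limit lies in the programs they can build, and better selection cannot raise it.

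Several questions remain open. CBM relies on its initial program, and we do not know whether decision lists can be learned from every initial program. It also uses patches that force both values, and we have not shown that patches forcing a single value suffice. Theorem 3 concerns drift from a lookup table, and does not decide whether parities are list-learnable. Finally, bit-flip mutations and semantic crossover build richer programs than decision lists. It would be interesting to characterise their power, and to determine how much of the present analysis survives noise in the labels or in the fitness values.
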